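# Disparity posteriors without a parametric model: thresholding, efficiency and optimal outlier tolerance in controlled branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the disparity-based posterior of a controlled branching process when the offspring law has a Dirichlet process prior. In this setting minimum disparity estimation returns the empirical law and has no robustness. We show that the posterior instead applies a sharp threshold: a large family size is ignored until it has been recorded a number of times proportional to minus the logarithm of its prior weight. We obtain a necessary and sufficient tail condition for the Bernstein–von Mises theorem for the offspring mean. For every prior considered, this condition fails for some offspring law with a finite third moment. Applying the disparity to dyadic groups of family sizes saves exactly one moment. The grouped posterior is efficient under a growing number of adversarial outliers, and no estimator tolerates a number of larger order. With a geometric base measure and three moments, the critical number among $N$ progenitors is $N^{1/4}$.

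## 1 Introduction

The offspring mean of a branching process, together with the control mechanism, decides whether a population can grow. A single aberrant family can move its usual estimator arbitrarily far. For parametric offspring laws, estimators that are both efficient and resistant to such families have been built from the disparities of Lindsay [10], for Galton–Watson processes in [15] and for controlled branching processes (CBPs) in [6].

González, Minuesa, del Puerto and Vidyashankar [7] developed the Bayesian version, following Hooker and Vidyashankar [8]. Their $D$-posterior uses a scaled disparity in place of the negative log-likelihood. Their theory is parametric, but their application to oligodendrocyte cells puts a Dirichlet prior on *all* laws on three possible outcomes. Such a model is saturated: every disparity is minimised by the empirical law, so there is no model against which a record could be judged an outlier. This suggests the question answered here. *If the family sizes are unbounded and the model remains saturated, is the $D$-posterior robust, and is it still efficient?*

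The ordinary Dirichlet posterior [5] satisfies Bernstein–von Mises theorems [3, 11], but one outlier destroys its inference on the mean. Bias is a familiar obstruction to semiparametric theorems of this kind [4]. Among robust methods, Wu and Hooker [16] update a nonparametric prior by the ordinary likelihood and then use the Hellinger distance to pass to a parametric family. The $\rho$-posterior [1] has nonparametric guarantees in Hellinger distance, which does not control the mean. The median-of-means posterior [13] is parametric, and its Bernstein–von Mises theorem is for uncontaminated data. Trimmed means attain the minimax rate under moment conditions and adversarial contamination [12, 14], when the trimming level is tuned to the contamination. We know of no earlier posterior that is efficient for a nonparametric mean under the optimal number of outliers.

We show that the prior takes over the role of the model. Theorem 1 identifies the number of times a value must be recorded before the $D$-posterior believes it. Theorem 2 gives the exact condition under which the resulting bias is negligible, and Corollary 3 shows how grouping weakens that condition. Theorems 4 and 5 show that the grouped posterior tolerates the optimal order of outliers. The prior is fixed throughout, and nothing is tuned to the sample size or to the contamination.

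Section 2 sets out the model and Section 3 the $D$-posterior. Sections 4 and 5 contain the asymptotic and robustness properties, Section 6 gives examples, and Section 7 concludes. All proofs are in Section 8.

## 2 The probability model

A CBP starts from $Z_0\ge1$ individuals and evolves by
$$Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj}.$$
The control functions $\phi_n(\cdot)$ are i.i.d. and independent of the offspring numbers $X_{nj}$. The latter are i.i.d. copies of a variable $X$ with law $p$ on $\mathbb N_0$, mean $m$ and variance $\sigma^2$.

We construct the process from a single i.i.d. list $X_1,X_2,\dots$, handed to the progenitors generation by generation. The family tree up to generation $n$ then supplies the *records* $X_1,\dots,X_N$, where
$$N=\Delta_{n-1}=\sum_{l<n}\phi_l(Z_l).$$
We write $\hat p$ for their empirical law and $\bar X_N$ for their mean, which is the nonparametric maximum likelihood estimator of $m$.

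Our almost sure results are stated as $N\to\infty$. They therefore hold on $\mathcal S=\{\Delta_n\to\infty\}$ for every control. For statements about coverage we add the following assumption, which holds under the growth conditions of [7].

**(H1)** $P[\mathcal S]>0$, and for some $\rho>1$ the ratio $\Delta_{n-1}/\rho^n$ has a positive finite limit a.s. on $\mathcal S$.

If (H1) holds and $\sigma^2<\infty$, the central limit theorem with random indices [2, §§16–17] gives
$$\Delta_{n-1}^{1/2}(\bar X_{\Delta_{n-1}}-m)\xrightarrow{d}\mathcal N(0,\sigma^2)\quad\text{under }P[\,\cdot\mid\mathcal S].\tag{2.1}$$

Below, $C$ and $\kappa$ denote positive constants that may change from line to line.

## 3 The $D$-posterior under a Dirichlet process prior

The disparity and the prior are subject to the following conditions.

**(H2)** $G$ is continuous and strictly convex on $[-1,\infty)$ and $C^3$ on $(-1,\infty)$. It satisfies $G(0)=G'(0)=0$, $G''(0)=1$ and
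$$c=\lim_{\delta\to\infty}G(\delta)/\delta<\infty .$$

The Hellinger distance, $G(\delta)=2(\sqrt{1+\delta}-1)^2$, has $c=2$. The negative exponential disparity, $G(\delta)=e^{-\delta}-1+\delta$, has $c=1$. The Kullback–Leibler divergence has $c=\infty$ and is excluded.

**(H3)** The prior $\Pi$ on laws $q$ on $\mathbb N_0$ is the Dirichlet process with weights $a_k>0$, where $\sum_k k^2a_k<\infty$. Moreover,
$$\log(e+1/a_k)\asymp\lambda(1+k)$$
for a continuous nondecreasing function $\lambda:[1,\infty)\to[1,\infty)$ with $\lambda(2x)\le C\lambda(x)$.

Polynomial, geometric and Poisson weights correspond to $\lambda(x)\asymp 1+\log x$, $\lambda(x)\asymp x$ and $\lambda(x)\asymp x(1+\log x)$, respectively.

We consider two partitions of $\mathbb N_0$ into blocks $B_0,B_1,\dots$:

- *ungrouped:* $B_j=\{j\}$;
- *grouped:* $B_j=\{k:2^j\le k+1<2^{j+1}\}$.

For either partition, set
$$D(\hat p,q)=\sum_j q(B_j)\,G\!\left(\frac{\hat p(B_j)}{q(B_j)}-1\right)+\sum_j\hat p(B_j)\,KL\big(\hat p(\cdot\mid B_j),q(\cdot\mid B_j)\big),$$
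$$\Pi_D(dq)\propto e^{-ND(\hat p,q)}\,\Pi(dq).$$
In the ungrouped case the second sum vanishes, and $\Pi_D$ is the $D$-posterior of [7] for the saturated model. The grouped version uses the disparity between blocks and the ordinary likelihood within them.

Put $m(q)=\sum_k kq_k$. The expectation a $D$-posteriori (EDAP) of the offspring mean is
$$m_N^*=\int m(q)\,\Pi_D(dq).$$

Let $Y_j$ be the number of records in $B_j$, and write
$$P_j=p(B_j),\qquad A_j=\sum_{k\in B_j}a_k,\qquad \ell_j=\log(e+1/A_j),\qquad w_j=1+\max B_j .$$
Unless stated otherwise, all results apply to both partitions. The first one is deterministic and needs no moment assumption.

**Theorem 1.** *Assume (H2) and (H3). Consider any sequence of samples with $N\to\infty$ and $\hat p\to p$ in $l_1$. Let $j=j(N)\to\infty$ with $Y_j\ge1$. Then, in $\Pi_D$-probability,*
$$\frac{q(B_j)}{\hat p(B_j)}\longrightarrow\begin{cases}1&\text{if }\ \liminf cY_j/\ell_j>1,\\[2pt]0&\text{if }\ \limsup cY_j/\ell_j<1.\end{cases}$$

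For instance, take $a_k=2^{-k}$. The ungrouped Hellinger posterior ignores a large family size $k$ until it has been seen about $k(\log 2)/2$ times, and then gives it its full empirical weight. The negative exponential disparity asks for twice as many records.

## 4 Asymptotic properties

The threshold discards genuine large families as well as outliers. The loss is governed by the increasing concave function
$$R(s)=\sum_j w_j\min(sP_j,\ell_j).$$
We assume the following about the offspring law.

**(H4)** $\sigma^2>0$ and $E[X^2\lambda(1+X)]<\infty$.

Let $\mathcal L_N(z)$ be the law of $\sqrt N\,(m(q)-z)$ under $\Pi_D$, and let $d_W$ be the Wasserstein distance of order one. Credible intervals are equal-tailed and have a fixed level in $(0,1)$. Their coverage is computed under $P[\,\cdot\mid\mathcal S]$, with $N=\Delta_{n-1}$.

**Theorem 2.** *Assume (H2)–(H4).*

*(i) Almost surely, $d_W(\mathcal L_N(m_N^*),\mathcal N(0,\sigma^2))\to0$.*

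*(ii) Almost surely, $|m_N^*-\bar X_N|\le CR(N)/N+o(N^{-1/2})$. Hence, if*
$$R(s)=o(\sqrt s),\tag{4.1}$$
*then $d_W(\mathcal L_N(\bar X_N),\mathcal N(0,\sigma^2))\to0$ a.s. If (H1) also holds, the EDAP satisfies (2.1) in place of $\bar X_N$, and the coverage of credible intervals tends to their level.*

*(iii) Assume (H1). If (4.1) fails, then $\sqrt N(m_N^*-\bar X_N)$ does not tend to zero in $P[\,\cdot\mid\mathcal S]$-probability. If $\limsup_s R(s)/\sqrt s=\infty$, then along a subsequence of generations the credible intervals lie entirely below $m$ with probability tending to one.*

The $D$-posterior thus always has the correct shape and width, and it has the correct centre exactly when (4.1) holds. The criterion is the same for all disparities in (H2). In terms of moments it reads as follows.

**Corollary 3.** *Assume (H2)–(H4).*

*(i) For the grouped posterior, (4.1) always holds.*

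*(ii) For the ungrouped posterior, (4.1) holds if $E[X^3\lambda(1+X)]<\infty$.*

*(iii) The condition in (ii) cannot be weakened. For every positive function $h$ with $h(k)\to0$, there is a law on $\{2,3,\dots\}$ satisfying (H4) and $E[X^3\lambda(1+X)h(X)]<\infty$ for which $\limsup_s R(s)/\sqrt s=\infty$ in the ungrouped case.*

Take $h(k)=1/\lambda(1+k)$ in (iii). Then, for every prior in (H3), the ungrouped credible intervals have lower limiting coverage zero for some Galton–Watson process with a finite third moment.

## 5 Robustness properties

A *$J$-alteration* of $X_1,\dots,X_N$ is any list of $N$ nonnegative integers that differs from it in at most $J$ places. It may depend on all the data. This covers recording errors, which leave $N$ unchanged. It also covers real aberrant births, for which the process is run on the altered list.

For large $s$, define $K(s)$ and $J^*(s)$ by
$$K(s)\,\lambda(K(s))=\sqrt s,\qquad J^*(s)=\lambda(K(s))=\frac{\sqrt s}{K(s)}.$$
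Both functions are nondecreasing and tend to infinity.

**Theorem 4.** *Assume (H2)–(H4). In the ungrouped case assume also (4.1). Let $J(N)=o(J^*(N))$. Then, almost surely,*
$$\sup\ d_W\big(\mathcal L_N(\bar X_N),\,\mathcal N(0,\sigma^2)\big)\longrightarrow0 .$$
*The supremum is over all $J(N)$-alterations, the $D$-posterior is computed from the altered records, and $\bar X_N$ is the mean of the unaltered ones.*

In particular, $\sqrt N(m_N^*-\bar X_N)\to0$ uniformly over these alterations. Under (H1), credible intervals keep their asymptotic level in the presence of $o(J^*(N))$ arbitrary recording errors.

The next result shows that no procedure, Bayesian or not, tolerates a larger order of outliers on the same class of offspring laws.

**Theorem 5.** *Let $J(N)/J^*(N)\to\infty$, and let the control be either $\phi_n(k)=k$ or $\phi_n\equiv1$. Let $T_n$ be any statistics of the first $n$ generations. Then there are a law $p$ satisfying (H4) and $J(N)$-alterations, on which the process is run, such that $\sqrt N\,(T_n-\bar X_N)$ is not bounded in probability.*

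For $\phi_n\equiv1$ we have $N=n$, and the conclusion says that $T_n$ is not $\sqrt N$-consistent for $m$.

**Remark.** For $\lambda(x)=x^\beta$, condition (H4) asks for $r=2+\beta$ moments, and $J^*(N)=N^{(r-2)/(2r-2)}$. This is the point at which the known minimax contamination error $(J/N)^{1-1/r}$ reaches $N^{-1/2}$; see [14]. Theorem 5 adapts the two-point argument behind that rate, so as to obtain one fixed offspring law and to allow for trees.

## 6 Examples

### 6.1 Choice of the base measure

The table lists the moment that is required to be finite for each posterior, and the critical number of outliers.

| Weights $a_k$ | Ungrouped | Grouped | Order of $J^*(N)$ |
|---|---|---|---|
| $(1+k)^{-\gamma}$, $\gamma>3$ | $X^3\log(1+X)$ | $X^2\log(1+X)$ | $\log N$ |
| $e^{-k^\beta}$, $\beta>0$ | $X^{3+\beta}$ | $X^{2+\beta}$ | $N^{\beta/(2+2\beta)}$ |
| geometric | $X^4$ | $X^3$ | $N^{1/4}$ |
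| Poisson | $X^4\log(1+X)$ | $X^3\log(1+X)$ | $N^{1/4}(\log N)^{1/2}$ |

Take geometric weights and $p_k\asymp k^{-1-\alpha}$ with $\alpha>3$. In the ungrouped case $R(s)\asymp s^{3/(2+\alpha)}$, so the EDAP is equivalent to $\bar X_N$ exactly when $\alpha>4$. For $3<\alpha<4$, under (H1), the ungrouped intervals have lower limiting coverage zero. The grouped intervals have the correct level, even after $o(N^{1/4})$ records have been corrupted.

### 6.2 One large extinct family

Let $m<1$ and $p_k\sim Ck^{-1-\alpha}$ with $\alpha>2$. Condition a Galton–Watson tree on having $N$ individuals in total. By [9, Theorem 19.34] and the cycle lemma, its largest family has size $(1-m)N+o_P(N)$. Up to order, the other offspring numbers are within $o(1)$ in total variation of $N-1$ independent draws from $p$.

With high probability the sample is therefore a $1$-alteration of an i.i.d. sample. By Theorem 4, the grouped posterior with polynomial weights gives asymptotically valid intervals for $m$. Its probability of supercriticality tends to zero.

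Under the ordinary Dirichlet posterior, the largest family receives weight asymptotic to $\zeta/N$, with $\zeta$ standard exponential. The posterior law of $m(q)$ tends to that of $m+(1-m)\zeta$. The probability of supercriticality then tends to $1/e$, whatever the value of $m<1$.

## 7 Concluding remark

In a saturated model the Bayesian disparity method has a robustness that its frequentist counterpart lacks. The prior sets a threshold for each family size, and the disparity enters that threshold only through the constant $c$. Thresholding each integer separately costs one more moment than thresholding dyadic groups. The grouped procedure is optimal in the order of the number of outliers. Theorems 4 and 5 leave out the boundary case $J\asymp J^*$.

## 8 Supplementary material

### 8.1 Proof of the properties of the $D$-posterior

For $k\in B_j$ we have $w_j/2\le1+k\le w_j$, so $\sum_jw_j^2A_j<\infty$. This gives $\log(1/A_j)\ge2\log w_j-C$. The bound $A_j\le w_j\max_{B_j}a_k$ gives $\log(1/A_j)\ge\kappa\lambda(w_j)-\log w_j-C$. Combining these two inequalities, and using $A_j\ge a_{w_j-1}$ for the upper bound, we obtain
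$$\ell_j\asymp\lambda(w_j),\qquad \lambda(x)\ge\kappa\log x,\qquad w_j\sqrt{A_j}\le C.\tag{8.1}$$
In particular, the moment condition in (H4) says that $\sum_jw_j^2\ell_jP_j<\infty$.

Put $b=G(-1)$ and $g(u)=uG(1/u-1)$. The function $g$ is strictly convex on $[0,\infty)$, with
$$g(0)=c,\qquad g(1)=g'(1)=0,\qquad g''(1)=1,\qquad g'<b.$$
Define $d(y,x)=y\,g(x/y)$ for $y>0$, and $d(0,x)=bx$. By convexity, $0\le d(y,x)\le\max(b,c)\,|x-y|$.

Under $\Pi$, the block masses and the laws $q(\cdot\mid B_j)$ are independent. They remain independent under $\Pi_D$, where:

- the masses $x_j=Nq(B_j)$ have density proportional to $\exp\{-\sum_jd(Y_j,x_j)\}$ with respect to their prior law;
- $q(\cdot\mid B_j)$ is Dirichlet with parameters $a_k+N\hat p_k$, $k\in B_j$.

For small $|t|$, let $u_t\in[3/4,5/4]$ solve $g'(u_t)=t$. Given $y\in\mathbb N_0$ and $0<A\le\sum_ka_k$, let $\xi$ have density
$$f_t(x)\propto x^{A-1}e^{-d(y,x)+tx},\qquad x>0.$$
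When $y=0$ this is a gamma density, and $E\xi=A/(b-t)\le CA$.

**Lemma 6.** *Let $y\ge1$, $\ell=\log(e+1/A)$ and $U=\xi/y$. For each $\eta\in(0,c)$ there are $t_0>0$ and $C$, independent of $y$ and $A$, such that the following hold for $|t|\le t_0$.*

*(a) $EU^2\le C$ and $EU\le u_t+C/y$.*

*(b) $EU\le CAe^{(c+\eta)y}$.*

*(c) If $(c-\eta)y\ge\ell$, then $|EU-u_t|+E(U-u_t)^2\le C/y$.*

*(d) Let $A$ be fixed, $y\to\infty$ and $t\to0$. Then the density of $(\xi-E\xi)/\sqrt y$, set to zero where $\xi<y/2$, converges uniformly to the standard normal density.*

*Proof.* Let $g_t(u)=g(u)-g(u_t)-t(u-u_t)$. The density of $U$ is $F/Z$, where $F(u)=u^{A-1}e^{-yg_t(u)}$ and $Z=\int_0^\infty F$. Uniformly in small $t$, convexity gives
$$g_t(u)\ge\kappa\min\{(u-u_t)^2,|u-u_t|\}\quad(u\ge0),\qquad g_t(u)\le C(u-u_t)^2\quad(|u-u_t|\le\tfrac14).$$

Integrating over $|u-u_t|\le y^{-1/2}/4$ gives $Z\ge\kappa y^{-1/2}$. Since $g_t$ decreases on $[0,u_t]$, integrating over that interval gives $Z\ge\kappa A^{-1}e^{-yg_t(0)}$. For $r=1,2$, the factor $u^{A-1+r}$ is bounded near zero, so $\int u^rF\le Cy^{-1/2}$. As $g_t(0)\to c$ when $t\to0$, this proves (b) and the first part of (a).

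Choose $\epsilon\in(0,1/2)$ and $t_0$ so that $g_t(\epsilon)\ge c-\eta/2$. For $0\le v\le1/4$ we have $|g_t(u_t+v)-g_t(u_t-v)|\le Cv^3$, and hence
$$|F(u_t+v)-F(u_t-v)|\le C(v+yv^3)e^{-\kappa yv^2}.$$
The rest of $[\epsilon,\infty)$ contributes $O(e^{-\kappa y})$ to the integrals below. Therefore
$$\Big|\int_\epsilon^\infty(u-u_t)F\Big|+\int_\epsilon^\infty(u-u_t)^2F\le Cy^{-3/2}.$$
Since $u-u_t<0$ on $(0,\epsilon)$, the second part of (a) follows.

Under the hypothesis of (c),
$$\int_0^\epsilon F\le A^{-1}e^{-(c-\eta/2)y}\le e^{-\eta y/2},$$
which proves (c).

Finally, $yg_t(u_t+v/\sqrt y)\to v^2/2$ locally uniformly in $v$. The lower bound on $g_t$ controls the tails on $\{u\ge1/2\}$, and the last display controls the mass of $(0,\epsilon)$. By (c), centring at $E\xi$ in place of $u_ty$ shifts the rescaled density by $O(y^{-1/2})$. This proves (d). ∎

Take $\eta=c/2$ and set $\theta=1/(3c)$. Treating the cases $y\ge2\ell/c$ and $y<2\ell/c$ separately, we obtain for all $y\ge1$
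$$\operatorname{Var}\xi\le Cy\ell,\qquad |E\xi-u_ty|\le C\min(y,\ell).\tag{8.2}$$
Part (b) gives
$$E\xi\le Cy\sqrt A\qquad\text{if }1\le y\le\theta\ell.\tag{8.3}$$

**Lemma 7.** *Let $N\to\infty$ and $\hat p\to p$ in $l_1$. If $\sum_jd(Y_j,x_j)\ge\kappa N$ on an event $\mathcal H_N$ determined by the block masses, then*
$$\int_{\mathcal H_N}(1+m(q))\,d\Pi_D\le e^{-\kappa N+o(N)}.$$

*Proof.* The prior charges every $l_1$-neighbourhood of $(P_j)$, and $d(y,x)\le C|x-y|$. The normalising constant of the block masses is therefore at least $e^{-o(N)}$. Moreover, $m(q)\le\sum_jw_jq(B_j)$, which has finite prior mean. ∎

**Proof of Theorem 1.** Fix $j_0$ with $P_{j_0}>0$. Since $j\to\infty$, we have $Y_j=o(N)$. Put $s=x_j+x_{j_0}$. By Lemma 7, for every small $\delta>0$ the event
$$\{|s-Y_{j_0}|\le\delta Y_{j_0},\ \ x_j\le\delta Y_{j_0}\}$$
has $\Pi_D$-probability tending to one.

Given this event and the value of $s$, the density of $x_j$ on $(0,\delta Y_{j_0}]$ is proportional to $x^{A_j-1}e^{-d(Y_j,x)+\chi(x)}$, where
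$$\chi(x)=(A_{j_0}-1)\log(s-x)-d(Y_{j_0},s-x).$$
Fix a small $t>0$. If $\delta$ is small and $N$ is large, then $|\chi'|\le t$. By monotonicity of the likelihood ratios, this conditional law lies stochastically between $f_{-t}$ and $f_t$, taken with $(y,A)=(Y_j,A_j)$ and conditioned on $(0,\delta Y_{j_0}]$. By Lemma 6(a), the latter conditioning has probability $1-O(Y_j/N)$.

If $\liminf cY_j/\ell_j>1$, then $Y_j\to\infty$ and Lemma 6(c) applies for small $\eta$. It places $x_j/Y_j$ in $[u_{-t}-o(1),u_t+o(1)]$ with probability tending to one. Now let $t\downarrow0$.

If $\limsup cY_j/\ell_j<1$, then $A_je^{(c+\eta)Y_j}\to0$ for small $\eta$, and Lemma 6(b) gives $x_j/Y_j\to0$. ∎

### 8.2 Proof of the asymptotic properties

Let $\xi_j$ have density $f_t$ with $(y,A)=(Y_j,A_j)$, and let $\hat\mu_j$ be the mean of the records in $B_j$. The following deterministic statement serves for both clean and altered samples. Its proof tilts independent variables and conditions on their sum, a classical device in random allocation problems; see [9].

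**Proposition 8.** *Assume (H2)–(H4), and consider samples with $N\to\infty$ and $\hat p\to p$ in $l_1$. Let $\mathcal E=\mathcal E_N$ be sets of indices such that*

*(C1) $Y_j\le\theta\ell_j$ for $j\in\mathcal E$, and $\sum_{j\in\mathcal E}Y_j=o(\sqrt N)$;*

*(C2) $\displaystyle\lim_{r\to\infty}\limsup_N\frac1N\sum_{j>r,\ j\notin\mathcal E}w_j^2\ell_jY_j=0$.*

*Let $\tilde m$ be the mean of the records outside the blocks indexed by $\mathcal E$. Then $d_W(\mathcal L_N(m_N^*),\mathcal N(0,\sigma^2))\to0$. Moreover, for some $t=t_N\to0$,*
$$N(\tilde m-m_N^*)=\sum_{j\notin\mathcal E,\ Y_j\ge1}(u_tY_j-E\xi_j)(\hat\mu_j-\tilde m)+o(\sqrt N).\tag{8.4}$$
*Consequently,*
$$N|m_N^*-\tilde m|\le C\sum_{j\notin\mathcal E}w_j\min(Y_j,\ell_j)+o(\sqrt N).\tag{8.5}$$

*Proof.* By (C1) and (C2), $\tilde m\to m$.

*Step 1: choice of the tilt.* Convergence in $l_1$ gives $\sum_j\min(Y_j,\ell_j)=o(N)$. By (8.2), $N^{-1}\sum_jE\xi_j\to u_t$ for each fixed small $t$. This sum is continuous and increasing in $t$, while $u_t$ is strictly increasing with $u_0=1$. We may therefore choose $t=t_N\to0$ such that
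$$\sum_jE\xi_j=N.$$

*Step 2: representation.* Let $\mu_j$ be the mean of $q(\cdot\mid B_j)$, and let $\bar\mu_j$ be its $D$-posterior expectation. Then $m(q)=N^{-1}\sum_jx_j\mu_j$. For $Y_j\ge1$, the Dirichlet moment formulas give
$$\operatorname{Var}\mu_j\le w_j^2/Y_j,\qquad|\bar\mu_j-\hat\mu_j|\le w_jA_j/Y_j.\tag{8.6}$$
Let $\mathbb Q$ be the law under which all the $\xi_j$ and $\mu_j$ are independent. Fix $j_0$ with $P_{j_0}>0$, and put
$$S=N^{-1/2}\sum_{j\ne j_0}(\xi_j-E\xi_j),\qquad M=N^{-1}\sum_j\bar\mu_jE\xi_j.$$

Under the prior, $(x_j)$ is a family of independent gamma variables with shapes $A_j$ and rate $b-t$, conditioned to have sum $N$. On that constraint the $D$-posterior weight is proportional to the finite product
$$\prod_{Y_j\ge1}e^{bx_j-d(Y_j,x_j)}.$$
So under $\Pi_D$ the $x_j$ are distributed as the $\xi_j$ conditioned to have sum $N$.

Explicitly, let $\varphi_N$ be the density of $(\xi_{j_0}-E\xi_{j_0})/\sqrt N$, set to zero where $\xi_{j_0}<Y_{j_0}/2$. Given $\{x_{j_0}\ge Y_{j_0}/2\}$, the $D$-posterior law of $((x_j)_{j\ne j_0},(\mu_j)_j)$ is $\mathbb Q$ reweighted by $\varphi_N(-S)$. In this representation $x_{j_0}=E\xi_{j_0}-\sqrt NS$, and $\sqrt N(m(q)-M)$ becomes
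$$T=\frac1{\sqrt N}\sum_{j\ne j_0}(\xi_j\mu_j-\bar\mu_jE\xi_j)-S\mu_{j_0}+\frac{E\xi_{j_0}}{\sqrt N}(\mu_{j_0}-\bar\mu_{j_0}).$$

*Step 3: the limit under $\mathbb Q$.* By (8.1), (8.3) and (C1),
$$\sum_{j\in\mathcal E\text{ or }Y_j=0}w_jE\xi_j\le C\sum_{j\in\mathcal E}Y_j+C\sum_jw_jA_j=o(\sqrt N).\tag{8.7}$$
These blocks therefore contribute $o(1)$ in $L^1$ to $S$ and $T$.

For every other block, Lemma 6(a), (8.2) and (8.6) give
$$\operatorname{Var}\xi_j+\operatorname{Var}(\xi_j\mu_j)\le Cw_j^2\ell_jY_j.$$
By (C2), their total contribution is bounded in $L^2$, and the contribution of the indices $j>r$ is small in $L^2$ for large $r$. In particular, $T$ is uniformly integrable. A fixed block with $P_j=0$ contributes $o(1)$.

A fixed block with $P_j>0$ is eventually outside $\mathcal E$. Let $m_j$ and $\sigma_j^2$ be the mean and variance of $p(\cdot\mid B_j)$. Lemma 6(d) and the central limit theorem for finite-dimensional Dirichlet laws give
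$$N^{-1/2}\big(\xi_j-E\xi_j,\ \xi_j\mu_j-\bar\mu_jE\xi_j\big)\xrightarrow{d}(V_j,\ m_jV_j+\sigma_jV_j'),$$
where the $V_j$ and $V_j'$ are independent $\mathcal N(0,P_j)$ variables. Summing over the blocks with $P_j>0$, we obtain
$$(S,T)\xrightarrow{d}\Big(\sum_{j\ne j_0}V_j,\ \ \sum_j(m_j-m_{j_0})V_j+\sum_j\sigma_jV_j'\Big).$$

*Step 4: reweighting.* By Lemma 6(d), $\varphi_N$ converges uniformly to the density of $V_{j_0}$. In the limit, reweighting by $\varphi_N(-S)$ is therefore the same as conditioning on $\sum_jV_j=0$. Under this conditioning, the limit of $T$ is a centred normal variable with variance
$$\sum_jP_j(m_j-m)^2+\sum_jP_j\sigma_j^2=\sigma^2.$$
The weights are bounded and their $\mathbb Q$-mean has a positive limit. Uniform integrability is thus preserved, and the convergence holds in $d_W$.

By (8.7) and (C2), $M$ is bounded. Lemma 7 then removes the conditioning on $\{x_{j_0}\ge Y_{j_0}/2\}$. Hence $d_W(\mathcal L_N(M),\mathcal N(0,\sigma^2))\to0$. Taking means gives $m_N^*=M+o(N^{-1/2})$, which proves the first assertion.

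*Step 5: the centre.* By Step 1,
$$N(M-\tilde m)=\sum_j(\bar\mu_j-\tilde m)E\xi_j.$$
The blocks in (8.7) contribute $o(\sqrt N)$. In the remaining blocks, (8.6) allows us to replace $\bar\mu_j$ by $\hat\mu_j$ at a total cost of at most $C\sum_jw_jA_j=O(1)$. Since $\sum_{j\notin\mathcal E}Y_j(\hat\mu_j-\tilde m)=0$, we obtain (8.4). The bound (8.5) follows from (8.2). ∎

**Proof of Theorem 2.** By the strong law of large numbers, the unaltered records a.s. satisfy the hypotheses of Proposition 8 with $\mathcal E=\emptyset$ and $\tilde m=\bar X_N$. This proves (i). We now write $Y_j(N)$ to show the dependence on $N$.

*Part (ii).* By (8.5), it suffices to prove that, almost surely,
$$\hat R(N):=\sum_jw_j\min(Y_j(N),\ell_j)\le6R(N)+o(\sqrt N).\tag{8.8}$$
Write $w(k)=w_j$ for $k\in B_j$, and put $\tau=\sqrt{N/\log N}$. By (8.1) and (H4), $E[X^2\log(1+X)]<\infty$. The Borel–Cantelli lemma then gives $\max_{l\le N}w(X_l)\le\tau$ for all large $N$, a.s.

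Let $W_l=\min(w(X_l),\tau)$ if $X_l$ falls in a block with $NP_j\le\ell_j$, and let $W_l=0$ otherwise. Then $\sum_{l\le N}EW_l\le R(N)$, and eventually
$$\hat R(N)\le R(N)+\sum_{l\le N}W_l .$$
Since $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality with parameter $1/\tau$ gives
$$P\Big[\sum_{l\le N}W_l>2R(N)+\epsilon\sqrt N\Big]\le e^{-\epsilon\sqrt{\log N}}.$$
This bound is summable along the powers of two. As $\hat R$ is nondecreasing and $R(2N)\le2R(N)$, (8.8) follows. The statements under (H1) follow from (i) and (2.1).

*Part (iii).* For all $j$ beyond a fixed index and all large $N$, a nonempty block satisfies $w_j/4\le\hat\mu_j-\bar X_N\le w_j$. If it has $Y_j\le\theta\ell_j$, then $u_tY_j-E\xi_j\ge Y_j/2$ by (8.3). Otherwise $u_tY_j-E\xi_j\ge-C$ by Lemma 6(a). The finitely many remaining blocks contribute $O(1)$ to (8.4), by (8.2). Thus, almost surely,
$$N(\bar X_N-m_N^*)\ge\frac18\sum_jw_jY_jI_{\{Y_j\le\theta\ell_j\}}-C\sum_jw_jI_{\{Y_j>\theta\ell_j\}}-o(\sqrt N).\tag{8.9}$$

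Let $\varrho=\limsup_sR(s)/\sqrt s\in(0,\infty]$, and take $s_i'\to\infty$ along which this limit is attained. Let $s=s_i$ maximise $R(v)/v^{1/4}$ over $v\in[1,s_i']$. Then $s_i\to\infty$ and $R(s_i)/\sqrt{s_i}\ge R(s_i')/\sqrt{s_i'}$.

Put $\mathcal I=\{j:0<sP_j\le\ell_j\}$, and note that $\min\mathcal I\to\infty$. The left derivative of $R(v)/v^{1/4}$ at $s$ is nonnegative, so
$$R(s)/4\le s\sum_{j\in\mathcal I}w_jP_j\le R(s).$$

Fix $L>1$, and set $N_+=\lfloor\theta s/2\rfloor$ and $N_-=\lceil N_+/L\rceil$. For all $N\in[N_-,N_+]$, the first sum in (8.9) is at least
$$\sum_{j\in\mathcal I}w_jY_j(N_-)-\sum_{j\in\mathcal I}w_jY_j(N_+)I_{\{Y_j(N_+)>\theta\ell_j\}}.$$
The first term has mean at least $N_-R(s)/(4s)$. Its variance is at most $N_-\sum_{j\in\mathcal I}w_j^2P_j=o(s)=o(R(s)^2)$. The second term has mean
$$\sum_{j\in\mathcal I}w_jN_+P_j\;P\big[1+\mathrm{Bin}(N_+-1,P_j)>\theta\ell_j\big].$$
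Each of these binomial variables has mean and variance at most $\theta\ell_j/2$, and $\min_{\mathcal I}\ell_j\to\infty$. By Chebyshev's inequality the last display is $o(R(s))$.

The second sum in (8.9) is largest at $N=N_+$. By Markov's inequality, its mean there is at most
$$\sum_j\ell_j^{-1}w_j\min(sP_j,\ell_j)=o(R(s)),$$
because $\ell_j\to\infty$ and $R(s)\to\infty$.

Consequently there is $\kappa_L>0$ such that, with probability tending to one,
$$\sqrt N(\bar X_N-m_N^*)\ge\kappa_L\,R(s_i)/\sqrt{s_i}\qquad\text{for all }N\in[N_-,N_+].$$
Given $\epsilon>0$, (H1) provides $L$ and generations $n_i\to\infty$ such that $\Delta_{n_i-1}\in[N_-,N_+]$ with conditional probability at least $1-\epsilon$, for large $i$. This proves the first claim.

If $\varrho=\infty$, then (i) and (2.1) show that the credible interval at generation $n_i$ lies below $m$ with conditional probability at least $1-\epsilon-o(1)$. A diagonal argument with $\epsilon\downarrow0$ completes the proof. ∎

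**Proof of Corollary 3.** Let $\nu=1$ in the grouped case and $\nu=2$ in the ungrouped case. By (8.1),
$$\sum_{w_j\le x}w_j\ell_j\le Cx^\nu\lambda(x).$$
If $E[X^{1+\nu}\lambda(1+X)]<\infty$, then also
$$\sum_{w_j>x}w_jP_j=o\big(1/(x^\nu\lambda(x))\big).$$
Choosing $x$ with $x^\nu\lambda(x)=\epsilon\sqrt s$ gives $R(s)\le C\epsilon\sqrt s+o(\sqrt s)$. This proves (i) and (ii).

For (iii), choose large integers $x_i$ with $x_{i+1}>2x_i$ and
$$\sum_ii\Big(x_i^{-1}+\sup_{k\ge x_i}h(k)\Big)<\infty.$$
Set $p_k=i/(x_i^4\lambda(x_i))$ for $x_i\le k<2x_i$, and put the remaining mass at $2$. Both moment conditions then hold. At $s_i=x_i^4\lambda(x_i)^2/i$ we have $s_ip_k\asymp\ell_k$ for $x_i\le k<2x_i$. Hence
$$R(s_i)\ge\kappa x_i^2\lambda(x_i)=\kappa\sqrt{i\,s_i}.\qquad∎$$

### 8.3 Proof of the robustness properties

**Proof of Theorem 4.** Condition (4.1) holds for both partitions, by assumption or by Corollary 3(i). We work on the almost sure event on which the unaltered records satisfy $\hat p\to p$, (C2) with $\mathcal E=\emptyset$, and $\hat R(N)=o(\sqrt N)$; see (8.8). It suffices to treat an arbitrary sequence of $J$-alterations.

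Write $K=K(N)$ and $J=J(N)$. Let $Y_j^\circ$ and $Y_j$ be the unaltered and altered counts. Let $o_j$ be the number of new values inserted in $B_j$, so that $\sum_jo_j\le J$. From $J=o(\lambda(K))$ and $K\lambda(K)=\sqrt N$ we get
$$KJ=o(\sqrt N),\qquad K^2\lambda(K)J=o(N),\qquad J=o\Big(\min_{w_j>K}\ell_j\Big).\tag{8.10}$$
In particular, the altered empirical law tends to $p$ in $l_1$.

Take
$$\mathcal E=\{j:\ w_j>K,\ o_j>Y_j^\circ\}.$$
For $j\in\mathcal E$ we have $Y_j\le2o_j\le2J$, so (C1) holds by (8.10). For $j\notin\mathcal E$,
$$Y_j\le2Y_j^\circ+o_jI_{\{w_j\le K\}}.$$
Together with (8.10), this gives (C2). It also gives
$$\sum_{j\notin\mathcal E}w_j\min(Y_j,\ell_j)\le2\hat R(N)+KJ=o(\sqrt N).$$
By Proposition 8, the $D$-posterior has the required Gaussian limit, and $m_N^*=\tilde m+o(N^{-1/2})$.

It remains to compare $\tilde m$ with $\bar X_N$. Consider the insertions and deletions that turn the unaltered records into those averaged by $\tilde m$. In the blocks with $w_j\le K$ there are at most $2J$ of them in total. In a block with $w_j>K$ there are at most
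$$2\min(Y_j^\circ,J)\le2\min(Y_j^\circ,\ell_j).$$
The sums of the two lists therefore differ by at most $2KJ+2\hat R(N)=o(\sqrt N)$, and their lengths differ by at most $2J$. Hence $\tilde m=\bar X_N+o(N^{-1/2})$. ∎

**Proof of Theorem 5.** We may assume that, without alterations, $\sqrt N(T_n-\bar X_N)$ is bounded in probability for every nondegenerate finitely supported law on $\{2,3,\dots\}$. Otherwise there is nothing to prove.

Let $p^{(0)}$ be uniform on $\{2,3\}$ and let $\epsilon_0=1/2$. We construct
$$p^{(i)}=(1-\epsilon_i)p^{(i-1)}+\epsilon_i\delta_{k_i}$$
by induction.

Let $\bar k$ be the largest point in the support of $p^{(i-1)}$, and let $X'_1,X'_2,\dots$ be i.i.d. with this law. Run the process on the list $X'$. Put $s=n$ if $\phi_n\equiv1$, and $s=m(p^{(i-1)})^n$ in the Galton–Watson case. In both cases $N/s$ has a positive finite limit a.s. So there is $L\ge1$ such that, for all large $n$, with probability at least $3/4$,
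$$s/L\le N\le Ls,\qquad\sqrt N\,|T_n-\bar X'_N|\le L.\tag{8.11}$$

Set $Q=8L^{3/2}(L+i)$ and $\vartheta=2^{-i}/Q$, and define
$$k_i=\lfloor\vartheta K(s)\rfloor,\qquad\epsilon_i=\frac{QJ^*(s)}{\vartheta s}.$$
As $n\to\infty$, we have $\epsilon_i\to0$, $\epsilon_is\to\infty$ and $\epsilon_ik_i\sqrt s\to Q$. Also $J^*(s/L)\ge J^*(s)/\sqrt L$, so $\epsilon_is=o(\min_{N\ge s/L}J(N))$.

We can therefore choose $n=n_i>n_{i-1}$ so large that (8.11) has probability at least $3/4$ and
$$k_i>\bar k,\qquad\epsilon_i\le\frac{\epsilon_{i-1}}2,\qquad\epsilon_ik_i^2\lambda(1+k_i)\le Q\vartheta=2^{-i},\qquad\epsilon_i(k_i-\bar k)\sqrt s\ge\frac Q2 .$$
By the inequalities of Chebyshev and Markov, we can also require the following. For any i.i.d. sequence with
$$P[X_l=k_i]\ge\epsilon_i/2,\qquad P[X_l>\bar k]\le2\epsilon_i,\tag{8.12}$$
these two events hold simultaneously with probability at least $3/4$:

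- at least $\epsilon_is/(4L)$ of the first $\lceil s/L\rceil$ terms equal $k_i$;
- at most $\min_{N\ge s/L}J(N)$ of the first $\lfloor Ls\rfloor$ terms exceed $\bar k$.

The limit $p$ of the laws $p^{(i)}$ satisfies (H4), and it satisfies (8.12) for every $i$. Its conditional law on $\{k\le\bar k\}$ is $p^{(i-1)}$.

Let the $X_l$ have law $p$. For the observation up to generation $n_i$, replace each $X_l>\bar k$ by an independent draw from $p^{(i-1)}$. The resulting list $X'$ is i.i.d. with law $p^{(i-1)}$, and $X_l'\le X_l$ for all $l$. Use this list if the number of changes among its first $N$ terms is at most $J(N)$, and make no alteration otherwise.

With probability at least $1/2$, (8.11) and the two events above all hold. The list $X'$ is then used, and
$$\sqrt N(\bar X_N-\bar X'_N)\ge\frac{\epsilon_is\,(k_i-\bar k)}{4L\sqrt{Ls}}\ge\frac{Q}{8L^{3/2}}=L+i.$$
Thus $\sqrt N\,|T_{n_i}-\bar X_N|\ge i$ with probability at least $1/2$, for every $i$. ∎
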